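\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ccf}[1]{\mathcal C_{#1}^{\mathrm{cf}}}
\newcommand{\Rec}{\mathsf{Rec}_{s,k}}
\newcommand{\Learn}{\mathsf{Learn}_{s,k}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Wit}{\mathsf{Wit}}
\newcommand{\yd}{\operatorname{yd}}
\title{Distributional Learning of Context-Free Languages\\ under Unknown Finite-Semigroup Typing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two sentences \emph{clash} if they differ in factors of the same type but
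with different distributions. Typed substitutability forbids clashes. We show
that efficient learning needs only the absence of $k+1$ pairwise clashing
sentences. For every fixed $k$, the context-free languages with this
property are identifiable from positive data by a polynomial-time operator
that never overgeneralizes, with characteristic data polynomial in grammar
size and typed thickness. This yields a dichotomy for learners that are not
told the typing. Over unrestricted alphabets, the context-free languages that
are substitutable under some morphism into a fixed finite semigroup are
learnable with polynomial time and thick data if the semigroup is locally a
group. For every other semigroup, exponentially many examples are necessary.
The learner does not find a typing, which would be NP-hard. Already for $k=2$
it learns a language that no finite typing makes substitutable.
\end{abstract}

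\section{Introduction}

\subsection{Background and motivation}

A class containing all finite languages and an infinite one cannot be
identified from positive data~\cite{gold}. Distributional learning avoids
this obstacle by assuming that factors which share one context share all
their contexts. Clark and Eyraud~\cite{ce} learn the context-free languages
with this property. Yoshinaka~\cite{y08} imposes it only on factors with a
common prefix and suffix of fixed lengths. Kuriyama~\cite{kuriyama} imposes
it only on factors with the same image under a morphism
$s:\Sigma^+\to\mathsf S$ into a finite semigroup, called a \emph{typing};
see also the many-sorted framework of~\cite{y15}.

Each of these learners is told which factors it may compare. For a general
typing, this means being told the type of every letter. When the letters
stand for the entries of a lexicon, that is a substantial part of what one
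hoped to learn. We determine when this information can be withheld.

The known way to handle an unknown typing is to use the product of all
candidates~\cite{kuriyama-mcfg}. Its cost grows with the alphabet. Consider
\begin{equation}\label{eq:cube}
 Q_n:=\{a_1,b_1\}\{a_2,b_2\}\cdots\{a_n,b_n\}.
\end{equation}
The product of all morphisms into $\mathbb Z/2\mathbb Z$ gives distinct
factors of $Q_n$ distinct types. A learner using that product makes no
substitutions and needs all $2^n$ words.

We replace the typing by a counting condition on sentences. Suppose the
unknown typing takes values in a group of order $k$. Among any $k+1$
sentences, two have the same type. However these two are written as $uxv$
and $uyv$, cancellation shows that $x$ and $y$ have the same type, so they
are interchangeable. The conclusion, that among any $k+1$ sentences two
differ only in interchangeable factors, does not mention the typing.
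It turns out to be all that a learner needs, although the learner is never
told which two sentences they are.

\paragraph{Relation to earlier work.}
Our starting point is~\cite{kuriyama}, whose classes are the case $k=1$ of
ours. For a known typing, that paper bounds characteristic data in terms of
typed thickness. It replaces typed by ordinary thickness for typings given by
a window and a finite group, and shows that a known semilattice typing can
force exponentially long examples. The sequel~\cite{kuriyama-mcfg} treats
unknown typings of bounded size for multiple context-free languages, over a
fixed alphabet, by the product construction. It also uses deletions to rule
out data polynomial jointly in the size bound and the grammar size. Our lower
bounds use the same classical deletion argument.

Several ingredients of the upper bound have precedents. Grammars built on a
partition of the observed factors, and the descent through a derivation tree
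that finds a splitting context, come from Clark's query learner for
congruential languages~\cite{clark}, which follows Angluin~\cite{angluin}.
Replacing an equivalence test by finitely many membership tests is the idea of
conformance testing~\cite{chow}. Storing the answers to queries in a
characteristic sample follows~\cite{gm,higuera}. Our test words resemble those
of Karhum\"aki, Plandowski and Rytter~\cite{kpr} for equality of morphisms.
The pigeonhole step in Lemma~\ref{lem:sketch} extends the width argument
of~\cite[Appendix~A]{kuriyama}.

\subsection{Contributions and main results}

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.4em]
\item \emph{Learning with boundedly many clashes.}
We attach to a language a \emph{clash number}, which is at most one exactly
when the language is substitutable. For each $k$, the context-free languages
of clash number at most $k$ are learnable in polynomial time, with data
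polynomial in the same parameters as for $k=1$ (Theorem~\ref{thm:main}).
Some exponential dependence on $k$ is unavoidable
(Proposition~\ref{prop:k-lower}).

\item \emph{A dichotomy for unknown typings.}
A typing into a finite semigroup $\mathsf T$ can be withheld at polynomial
cost if and only if $\mathsf T$ is locally a group
(Theorem~\ref{thm:dichotomy}). The positive side includes all the
window--group semigroups of~\cite{kuriyama}, and the learner needs to know only
$|\mathsf T|$. Finding a suitable typing is NP-hard
(Proposition~\ref{prop:np}).

\item \emph{Targets beyond finite typing.}
With no typing supplied, the level $k=2$ contains a context-free language
that is not substitutable under any finite typing
(Theorem~\ref{thm:outside}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Alphabets are finite subsets of one ordered countable set, and each letter has
unit size. The empty word is $\lambda$. The \emph{sentences} of
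$L\subseteq\Sigma^*$ are the words of $L^\circ:=L\setminus\{\lambda\}$. The
\emph{distribution} of $x$ is $\D_L(x):=\{(u,v):uxv\in L\}$, and
$x\equiv_Ly$ means $\D_L(x)=\D_L(y)$. The relation $\equiv_L$ is a congruence.

A context-free grammar (CFG) $G$ has size $|G|$, and $L_G(A)$ is the language
derived from its nonterminal $A$. It is \emph{reduced} if each nonterminal
occurs in a successful derivation. Its \emph{thickness} is then
\[
 \tau_G:=\max_A\min\{|x|:x\in L_G(A)\}.
\]
A \emph{binary grammar} $H=(V,\Sigma,P,I)$ has a set $I\subseteq V$ of initial
symbols and productions $A\to BC$ and $A\to x$ with $x\in\Sigma^+$. It
generates $L(H):=\bigcup_{A\in I}L_H(A)$. It is \emph{normal} if every such $x$
is a letter. Its \emph{dependency graph} has edges from $A$ to $B$ and to $C$
for each production $A\to BC$.

\subsection{Learning from positive data}

We use the criteria of~\cite{kuriyama}. A \emph{set-driven operator}
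$\mathsf{Op}$ maps finite sets of words to CFGs. A finite set
$\mathcal F\subseteq L$ is a \emph{characteristic sample} of $L$ for
$\mathsf{Op}$ if $L(\mathsf{Op}(K))=L$ for all finite $K$ with
$\mathcal F\subseteq K\subseteq L$. Samples are measured by
$\|K\|:=\sum_{w\in K}(|w|+1)$. A class has \emph{polynomial thick data} for
$\mathsf{Op}$ if each reduced CFG $G$ for a member of the class admits a
characteristic sample of size polynomial in $|G|$ and $\tau_G+1$.

A \emph{text} for a nonempty $L$ is an infinite sequence whose set of entries
is $L$. A sequential learner \emph{identifies} $L$ if on every text its output
eventually becomes a single grammar for $L$. It is \emph{conservative} if it
keeps its hypothesis whenever that hypothesis generates the new example.

\subsection{Typings and homogeneous grammars}

For a semigroup morphism $s$ on $\Sigma^+$, a language $L$ is
\emph{$\sim_s$-substitutable} if $x\equiv_Ly$ whenever $x,y\in\Sigma^+$
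satisfy $s(x)=s(y)$ and $\D_L(x)\cap\D_L(y)\ne\emptyset$. A \emph{typing} is
such a morphism into a finite semigroup; it need not be surjective. We write
$s\times t$ for $x\mapsto(s(x),t(x))$.

For $\ell\ge0$, the \emph{window typing} $s_\ell$ sends $x$ to the pair formed
by its prefix and its suffix of length $\min\{\ell,|x|\}$. Its kernel is a
congruence, so it is a typing, and it makes sense over every alphabet. The
typing $s_0$ is trivial.

A binary grammar $H$ is \emph{$s$-homogeneous} if $s$ is constant on each
$L_H(A)$. The following normalization is essentially that
of~\cite{y08,kuriyama}. Appendix~\ref{app:normal} proves it with the
dependence on the alphabet made explicit.

\begin{lemma}[homogeneous normalization]\label{lem:normal}
Let $G_*$ be a reduced CFG for $L$, with $L^\circ\ne\emptyset$, and let $s$
take $r$ values on the nonempty words over its letters. Then $L^\circ$ has a
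reduced $s$-homogeneous normal grammar of size polynomial in $|G_*|$ and $r$.
If $s=s_\ell$, then $r\le(|G_*|+1)^{2\ell}$ and this grammar has thickness
$O\bigl((\ell+1)|G_*|^2(\tau_{G_*}+1)\bigr)$.
\end{lemma}

\section{Bounded Clash Number}\label{sec:clash}

\begin{definition}[clash number]
Two sentences of $L$ \emph{$s$-clash} if they can be written as $uxv$ and $uyv$
with $x,y\in\Sigma^+$, $s(x)=s(y)$ and $x\not\equiv_Ly$. The \emph{clash
number} $\kappa_s(L)$ is the supremum of the cardinalities of sets of pairwise
$s$-clashing sentences. We write $\Ccf{s,k}$ for the class of context-free
languages with $\kappa_s(L)\le k$.
\end{definition}

No sentence clashes with itself. Hence, if $\kappa_s(L)\le k$, every list of
$k+1$ sentences has two entries that do not clash, even when repetitions are
allowed. Also, $\kappa_s(L)\le1$ holds exactly when $L$ is
$\sim_s$-substitutable.

\subsection{Unknown typings as special cases}

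A finite semigroup $\mathsf T$ is \emph{locally a group} if $e\mathsf Te$ is a
group for every idempotent $e$. These semigroups form a pseudovariety. It
contains the finite groups, the finite completely simple semigroups and the
images of window typings.

In the next lemma, $s$ is the part of the typing that the learner knows and
$t$ is the part that it does not.

\begin{lemma}[hidden types bound the clash number]\label{lem:hidden}
Let $t:\Sigma^+\to\mathsf T$ be a morphism and let $L$ be
$\sim_{s\times t}$-substitutable.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $\mathsf T$ is a group, finite or not, then
$\kappa_s(L)\le|t(L^\circ)|$.
\item If $\mathsf T$ is finite and locally a group, and $\ell>|\mathsf T|$, then
$\kappa_{s\times s_\ell}(L)\le|t(L^\circ)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to show that sentences of equal $t$-type do not clash. Let
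$uxv,uyv\in L$ have equal $t$-type, with $x,y$ nonempty and $s(x)=s(y)$. If we
show $t(x)=t(y)$, substitutability gives $x\equiv_Ly$. In~(i) this follows by
cancellation.

In~(ii) we also have $s_\ell(x)=s_\ell(y)$. So either $x=y$, or the two words
have a common prefix $p$ and a common suffix $q$ of length $\ell$. Adjoin an
identity to $\mathsf T$ as the type of $\lambda$. Two nonempty prefixes of $p$
have the same type $\alpha$. Thus $\alpha=\alpha z$ for some $z\in\mathsf T$,
and $t(p)=\alpha e\beta$ for some $\beta$, where $e$ is the idempotent power of
$z$. Let $g$ be the inverse of $e\,t(u)\,\alpha e$ in the group $e\mathsf Te$.
The element $\gamma:=\alpha ge$ satisfies
\[
 \gamma\,t(up)=\alpha g\,(e\,t(u)\,\alpha e)\,\beta=\alpha e\beta=t(p).
\]
Symmetrically, $t(qv)\,\delta=t(q)$ for some $\delta$. Therefore
$t(x)=\gamma\,t(uxv)\,\delta=\gamma\,t(uyv)\,\delta=t(y)$.
\end{proof}

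The bound counts only the types of sentences, so the hidden group may be
arbitrarily large. For example, let $\varphi$ map $\Sigma^*$ into a group and
let $X$ be a set of at most $k$ group elements. Then $\varphi^{-1}(X)$ has
$s_0$-clash number at most $k$. It is context-free whenever the group is finite
or, more generally, virtually free~\cite{ms}.

\subsection{Main theorems}

\begin{theorem}[learning with bounded clash number]\label{thm:main}
Fix a typing $s$ and an integer $k\ge1$. There are a set-driven operator $\Rec$
and a conservative learner $\Learn$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\Rec(K)$ is computable in time $(\|K\|+2)^{O(k^2)}$ and generates every
word of $K$. If $K\subseteq L$ and $\kappa_s(L)\le k$, then
$L(\Rec(K))\subseteq L$.
\item Let $L\in\Ccf{s,k}$, and let $L^\circ$ have a reduced $s$-homogeneous
normal grammar with $n$ productions and thickness $\tau$. Then $L$ has a
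characteristic sample for $\Rec$ of size $(2kn\tau)^{O(k^2)}$.
\item $\Learn$ identifies every nonempty member of $\Ccf{s,k}$, with polynomial
update time.
\item If $s=s_\ell$, then $\Ccf{s,k}$ has polynomial thick data for $\Rec$. The
polynomials bounding time and data do not depend on the alphabet.
\end{enumerate}
\end{theorem}

For the grammar of Lemma~\ref{lem:normal}, the parameter $\tau$ in~(ii) is at
most the typed thickness of~\cite[Section~6]{kuriyama}. The bounds on typed
thickness proved there, for window--group typings and for linear grammars,
therefore give polynomial data bounds for every $k$.

For a finite semigroup $\mathsf T$, let $\mathcal U_{\mathsf T}$ be the class of
context-free languages, over all alphabets $\Sigma$, that are
$\sim_t$-substitutable for some morphism $t:\Sigma^+\to\mathsf T$.

\begin{theorem}[dichotomy for unknown typings]\label{thm:dichotomy}
Let $\mathsf T$ be a finite semigroup.
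\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $\mathsf T$ is locally a group, then $\mathcal U_{\mathsf T}$ has
polynomial thick data for a polynomial-time set-driven operator that depends
only on $|\mathsf T|$.
\item Otherwise, let $\mathsf{Op}$ be any set-driven operator, computable or
not, for which all members of $\mathcal U_{\mathsf T}$ have characteristic
samples. Then the only characteristic sample of
$Q_n\in\mathcal U_{\mathsf T}$ is $Q_n$ itself. It has $2^n$ words, although
$Q_n$ has a right-linear grammar of size and thickness $O(n)$.
\end{enumerate}
\end{theorem}

Part~(i) follows from Theorem~\ref{thm:main}. Indeed,
Lemma~\ref{lem:hidden}(ii) with trivial $s$ gives
$\mathcal U_{\mathsf T}\subseteq\Ccf{s_{k+1},k}$ for $k=|\mathsf T|$.
Part~(ii) is proved in Section~\ref{sec:lower}.

Sections~\ref{sec:tests}--\ref{sec:witness} prove Theorem~\ref{thm:main}.
Throughout them, $s$ and $k$ are fixed,
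\[
 d:=k(2k+1),
\]
and $L$ is a language with $\kappa_s(L)\le k$. For nonempty words, we write
$x\approx y$ if $s(x)=s(y)$ and $x\equiv_Ly$. This is a congruence on
$\Sigma^+$.

\section{Polynomial Test Sets}\label{sec:tests}

When $k>1$, a shared context no longer justifies an individual substitution.
We show instead that finitely many sentences can justify a whole grammar.

Let $H=(V,\Sigma,P,I)$ be a binary grammar with every $L_H(A)$ nonempty. Choose
a shortest word $\omega(A)\in L_H(A)$ for each $A$. Whenever $B$ is reachable
from $A$ in the dependency graph, choose a shortest path from $A$ to $B$ and
expand the siblings along it by their $\omega$-words. This gives a context
$\pi(A,B)=(p,q)$ with $A\Rightarrow^*pBq$. In particular
$\pi(A,A)=(\lambda,\lambda)$. All ties, here and below, are broken by a fixed
rule.

\begin{definition}[sketches]
A \emph{sketch at $A$} and its \emph{yield} are defined recursively.
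\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item The \emph{stub} is a sketch at $A$, with yield $\omega(A)$.
\item Let $B$ be reachable from $A$, with $\pi(A,B)=(p,q)$. A \emph{node}
labelled by a production $B\to x$ is a sketch at $A$, with yield $pxq$.
\item For the same $B$, a node labelled by a production $B\to C_1C_2$, together
with sketches $\sigma_i$ at $C_i$, is a sketch at $A$, with yield
$p\yd(\sigma_1)\yd(\sigma_2)q$.
\end{enumerate}
The \emph{size} of a sketch is its number of nodes; stubs are not nodes. The set
$\Test(H)$ consists of the yields of the sketches of size at most $d$ at
initial symbols.
\end{definition}

Every derivation tree is a sketch in which all the contexts $\pi$ are empty.
Hence the yields of sketches at $A$ are exactly the words of $L_H(A)$.

A sketch of size at most $d$ is determined by the preorder list of its at most
$2d+1$ nodes and stubs. Thus
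\begin{equation}\label{eq:count}
 |\Test(H)|\le|I|\,(|P|+1)^{2d+1}.
\end{equation}
Suppose that all finite distances in the dependency graph are at most $\delta$,
and that all words $\omega(A)$ and all terminal right-hand sides have length at
most $m$. Each node contributes at most $(\delta+1)m$ letters and each stub at
most $m$. So a sketch $\sigma$ of size at most $d$ satisfies
\begin{equation}\label{eq:length}
 |\yd(\sigma)|\le(d+1)(\delta+2)m.
\end{equation}

\begin{lemma}[small sketches suffice]\label{lem:sketch}
Let $H$ be $s$-homogeneous, let $A\in V$, and let $u,v\in\Sigma^*$. Suppose that
$u\yd(\sigma)v\in L$ for every sketch $\sigma$ at $A$ of size at most $d$. Then
every word of $L_H(A)$ is $\approx$-equivalent to the yield of such a sketch.
In particular, $uL_H(A)v\subseteq L$.
\end{lemma}
\begin{proof}
We prove the claim for $\yd(\sigma)$ by induction on the size of $\sigma$. Let
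this size exceed $d$. By the induction hypothesis, $u\yd(\sigma')v\in L$ for
every smaller sketch $\sigma'$ at $A$.

The nodes of $\sigma$ form a rooted tree. A tree with at most $k$ leaves and at
most $2k+1$ nodes on each branch has at most $d$ nodes. So one of the following
cases applies, and in each we define operations numbered $0,\dots,k$.
\begin{enumerate}[label=\textup{(\arabic*)},nosep]
\item There are leaves $z_0,\dots,z_k$, listed from left to right. Operation
$i$ replaces the subsketch rooted at $z_i$ by a stub.
\item There are consecutive nodes $z_0,z_0',\dots,z_k,z_k'$ on a branch, listed
from the top. Operation $i$ replaces the subsketch rooted at $z_i$ by the one
rooted at its child $z_i'$. The result is a sketch because reachability is
transitive.
\end{enumerate}
For $J\subseteq\{0,\dots,k\}$, let $\sigma_J$ be the result of performing the
operations in $J$. It is smaller than $\sigma$ if $J\ne\emptyset$.

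For all $0\le i<j\le k$ there are words $p,q,p',q'$, and nonempty words $x,y$ of
equal $s$-type, such that
\begin{equation}\label{eq:square}
\begin{aligned}
 \yd(\sigma)&=pxq,&\qquad \yd(\sigma_{\{i+1,\dots,j\}})&=pyq,\\
 \yd(\sigma_{\{0,\dots,i\}})&=p'xq',& \yd(\sigma_{\{0,\dots,j\}})&=p'yq'.
\end{aligned}
\end{equation}
In case~(1), let $x$ extend from the beginning of the yield of the subsketch at
$z_{i+1}$ to the end of the yield of the subsketch at $z_j$. Operations
$0,\dots,i$ act to the left of $x$. Operations $i+1,\dots,j$ act inside $x$, and
each replaces a word derived from a nonterminal by another word derived from
it. Homogeneity gives $s(x)=s(y)$. In case~(2), let $x$ be the yield of the
subsketch at $z_{i+1}$, which is a child of $z_i'$. Operations $0,\dots,i$ retain
$z_i'$ and its subsketches. Operations $i+1,\dots,j$ turn the subsketch at
$z_{i+1}$ into another sketch at the same nonterminal. Again $s(x)=s(y)$.

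The $k+1$ words $u\yd(\sigma_{\{0,\dots,i\}})v$, for $0\le i\le k$, are
sentences of $L$. Choose $i<j$ for which they do not clash. The second line
of~\eqref{eq:square} gives $x\approx y$. The first line then gives
$\yd(\sigma)\approx\yd(\sigma_{\{i+1,\dots,j\}})$, and the induction hypothesis
applies to the latter sketch.
\end{proof}

\begin{corollary}[test set]\label{cor:test}
If $H$ is $s$-homogeneous and $\Test(H)\subseteq L$, then $L(H)\subseteq L$.
\end{corollary}

\section{Reconstruction Operator and Sequential Learner}\label{sec:operator}

A learner could now refine a hypothesis until its test set lies in the sample.
The difficulty is that a characteristic sample must work inside every larger
sample. Additional examples create additional productions, whose tests may be
absent. We therefore proceed in two phases. The first processes examples in
shortlex order, so its early tests can be foreseen. It produces a grammar that
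is correct on all short words. The second uses that grammar to answer its
tests. For this to work, the test words must remain short however many
productions there are. The next construction ensures this.

\subsection{Hypotheses with short tests}

Let $W\subseteq\Sigma^+$ be finite and nonempty, and let $F(W)$ be the set of
nonempty factors of its words. Let $\mathcal P$ be a partition of $F(W)$ such
that $s$ is constant on each block, and write $[x]$ for the block of $x$. The
binary grammar $H(W,\mathcal P)$ has the blocks as nonterminals, the initial
symbols $[w]$ for $w\in W$, and the productions
\[
 [x]\to x\quad(x\in F(W)),\qquad
 [xy]\to[x][y]\quad(x,y\in\Sigma^+,\ xy\in F(W)).
\]

Let $D\ge1$. Call a block $Z$ a \emph{hub} of a block $A$ if both lie on a
closed walk of length at most $D$ in the dependency graph of
$H(W,\mathcal P)$. Length zero is allowed, so every block is a hub of itself.
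The \emph{layered grammar} $H^D(W,\mathcal P)$ has a nonterminal
$\langle A,Z,j\rangle$ for each block $A$, each hub $Z$ of $A$ and each
\emph{level} $j\in\{0,\dots,D\}$. This nonterminal is initial if $A$ is. The
productions are
\[
 \langle A,Z,j\rangle\to x\quad(x\in A),\qquad
 \langle A,Z,j\rangle\to\langle B_1,Z_1,j_1\rangle\langle B_2,Z_2,j_2\rangle.
\]
The second kind is included when $A\to B_1B_2$ is a production of
$H(W,\mathcal P)$, when $j\ge1$, and when each $i\in\{1,2\}$ satisfies $j_i<j$ or
$(Z_i,j_i)=(Z,j)$.

By induction on derivations, every word derived from $\langle A,Z,j\rangle$ has
the type of the members of $A$. So the layered grammar is $s$-homogeneous. It
generates every word of $W$, and its size is polynomial in $\|W\|+D$.

\begin{lemma}[bounded distances]\label{lem:distance}
All finite distances in the dependency graph of $H^D(W,\mathcal P)$ are at most
$3D^2$.
\end{lemma}
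\begin{proof}
Fix $Z$ and $j\ge1$. If $A$ and $B$ have hub $Z$, there is a walk of length at
most $2D$ from $A$ through $Z$ to $B$, all of whose vertices have hub $Z$. It
lifts to a walk from $\langle A,Z,j\rangle$ to $\langle B,Z,j\rangle$, with each
sibling $C$ lifted to $\langle C,C,0\rangle$.

Along any path the level never increases, and the hub is constant while the
level is. No edge leaves level $0$. A shortest path therefore has at most $2D$
edges within each of the $D$ positive levels and at most $D$ edges between
levels.
\end{proof}

\subsection{Splitting blocks}

Let $O\supseteq W$ be any set of words, accessed by membership queries. The
procedure $\Split(W,O,D)$ starts with the partition $\mathcal P$ of $F(W)$ by
$s$-type and repeats the following step.
\begin{quote}
If $\Test(H^D(W,\mathcal P))\subseteq O$, return $H^D(W,\mathcal P)$. Otherwise
find a block $A$ and a context $(u,v)$ such that $\{x\in A:uxv\in O\}$ is a
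nonempty proper subset of $A$. Split $A$ into this subset and its complement.
\end{quote}

The block and the context are found as in~\cite{clark}. Take a test word outside
$O$ together with its derivation tree, and erase hubs and levels. We descend the
tree. At a vertex with label $A$ and yield $y$, we maintain a context $(u,v)$
such that
\[
 uyv\notin O,\qquad uxv\in O\ \text{ for some }x\in A.
\]
At the root the empty context has this property, since $W\subseteq O$.

At the current vertex, query $uxv$ for all $x\in A$, and stop if some answer is
negative. If none is, then $y\notin A$, so the vertex uses a production
$A\to B_1B_2$. Let its children have yields $y_1,y_2$, and choose $x_i\in B_i$
with $x_1x_2\in A$. Then $ux_1x_2v\in O$ and $uy_1y_2v\notin O$. If
$uy_1x_2v\notin O$, move to the left child with context $(u,x_2v)$. Otherwise
move to the right child with context $(uy_1,v)$. The invariant is preserved, so
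the descent ends with the required block and context.

Call a partition of $F(W)$ \emph{faithful} if $\approx$-equivalent factors lie in
the same block. Put
\[
 \Lambda(m,D):=(d+1)(3D^2+2)m^2.
\]

\begin{lemma}[properties of splitting]\label{lem:split}
Let the words of $W$ have length at most $m$, and let $H=\Split(W,O,D)$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The procedure uses $(\|W\|+D)^{O(d)}$ steps and queries. Each query is a
nonempty word of length at most $\Lambda(m,D)$.
\item $W\subseteq L(H)$, and if $O\subseteq L$ then $L(H)\subseteq L$.
\item If $O$ and $L$ agree on all the queries, the final partition is faithful.
\end{enumerate}
\end{lemma}
\begin{proof}
There are fewer than $|F(W)|$ splits, and~\eqref{eq:count} bounds the number of
tests between splits. By~\eqref{eq:length} and Lemma~\ref{lem:distance}, test
words have length at most $(d+1)(3D^2+2)m$. Every other query arises from a test
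word by replacing disjoint nonempty factors by members of $F(W)$. This
multiplies the length by at most $m$, which proves~(i).

We have already noted that $W\subseteq L(H)$. The rest of~(ii) is
Corollary~\ref{cor:test}. For~(iii), the initial partition is faithful, and
splitting according to whether $uxv\in L$ separates no two
$\equiv_L$-equivalent words.
\end{proof}

\subsection{Finite-sample reconstruction}

The operator $\Rec$ treats a finite sample $K$ as follows.

\emph{Phase 1.} Put $W_0=M_0=\emptyset$. For $i=1,2,\dots$, as long as
$K^\circ\not\subseteq M_{i-1}$, let $w_i$ be the shortlex-least word of
$K^\circ\setminus M_{i-1}$, and put
\[
 W_i:=W_{i-1}\cup\{w_i\},\qquad
 H_i:=\Split(W_i,K,2|F(W_i)|),\qquad
 M_i:=M_{i-1}\cup L(H_i).
\]
Let $M$ be the last of the languages $M_i$. It contains $K^\circ$ and is
represented by the grammars $H_i$.

\emph{Phase 2.} For each length $m$ of a word in $K^\circ$, put
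$K_m:=\{w\in K^\circ:|w|\le m\}$. For each such $m$ and each $D$ with
$1\le D\le2|F(K_m)|$, compute
\[
 H_{m,D}:=\Split(K_m,M,D).
\]

The output $\Rec(K)$ is a CFG for the union of $K\cap\{\lambda\}$, the language
$M$ and all the languages $L(H_{m,D})$.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Since $w_i\in M_i$, Phase~1 has at most $|K|$ rounds. Phase~2 makes polynomially
many calls, and its queries are answered by parsing with the grammars $H_i$.
Lemma~\ref{lem:split}(i) gives the time bound. The output generates $K$ because
$K^\circ\subseteq M$. If $K\subseteq L$, Lemma~\ref{lem:split}(ii) gives first
$M\subseteq L$ and then $L(H_{m,D})\subseteq L$.
\end{proof}

\subsection{The sequential learner}

We use the usual conservative wrapper~\cite{ce,y08,kuriyama}. The learner
$\Learn$ starts with a grammar for $\emptyset$. When an example is not generated
by its current hypothesis, it replaces that hypothesis by $\Rec(K)$, where $K$
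is the set of all examples received so far.

\section{Finite Witnesses and Exact Reconstruction}\label{sec:witness}

Now assume also that $L$ is context-free. If $L\subseteq\{\lambda\}$, then $L$ is
its own characteristic sample, so assume $L^\circ\ne\emptyset$. Let $G_1$ be a
reduced $s$-homogeneous normal grammar for $L^\circ$, with $n$ productions and
thickness $\tau$. Such a grammar exists by Lemma~\ref{lem:normal}.

\subsection{Target refinement}

\begin{lemma}[congruential refinement]\label{lem:refine}
The language $L^\circ$ has a reduced normal grammar $G=(V,\Sigma,P,I)$ in which
every $L_G(X)$ lies in one $\approx$-class, and which satisfies
\[
 |V|\le kn,\qquad |P|\le k^2n,\qquad \tau_G\le(d+1)(n+2)\tau.
\]
\end{lemma}
\begin{proof}
Let $A$ be a nonterminal of $G_1$, and choose $(u,v)$ with
$uL_{G_1}(A)v\subseteq L$. By homogeneity, words of $L_{G_1}(A)$ from different
$\approx$-classes give clashing sentences in this context. So $L_{G_1}(A)$ meets
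at most $k$ classes. By Lemma~\ref{lem:sketch} and~\eqref{eq:length}, it meets
each of them in a word of length at most $(d+1)(n+2)\tau$.

Let the nonterminals of $G$ be the pairs $(A,c)$ with $c$ a class meeting
$L_{G_1}(A)$. Such a pair is initial if $A$ is. A production $A\to a$ gives
$(A,c)\to a$, where $c$ is the class of $a$. A production $A\to BC$ gives
$(A,c_1c_2)\to(B,c_1)(C,c_2)$ for all nonterminals $(B,c_1)$ and $(C,c_2)$, the
product being taken in $\Sigma^+/{\approx}$. Annotating the vertices of a
derivation tree by the classes of their yields shows that $(A,c)$ generates
$L_{G_1}(A)\cap c$ and occurs in a successful derivation. The bounds follow.
\end{proof}

Fix this grammar $G$. Its \emph{items} are its productions and its initial
symbols. A finite set $W\subseteq L^\circ$ \emph{covers}
\begin{itemize}[nosep]
\item a production $X\to a$ if $a\in F(W)$;
\item a production $X\to YZ$ if $F(W)$ meets $L_G(Y)L_G(Z)$;
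\item an initial symbol $X$ if $W$ meets $L_G(X)$.
\end{itemize}
If $w\in W$, then $W$ covers every item used in any derivation of $w$.

\begin{lemma}[simulation]\label{lem:simulate}
Let $\mathcal P$ be a faithful partition of $F(W)$ with $s$ constant on its
blocks, and let $D\ge2\min\{|V|,|F(W)|\}$. Then $H^D(W,\mathcal P)$ generates
every sentence that has a $G$-derivation using only items covered by $W$.
\end{lemma}
\begin{proof}
If $X$ occurs in a covered item, then $L_G(X)\cap F(W)$ is nonempty. By
faithfulness it lies in a single block $\beta(X)$. The map $\beta$ sends covered
productions to productions of $H(W,\mathcal P)$ and covered initial symbols to
initial symbols.

Consider the subgraph of the dependency graph formed by the blocks $\beta(X)$
and the images of the covered productions. It has
$\nu\le\min\{|V|,|F(W)|\}$ vertices. In each strongly connected component choose
a vertex $Z$. Every vertex of the component lies with $Z$ on a closed walk of
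length at most $2\nu\le D$, so $Z$ is a hub of each of them. Give the components
distinct levels in $\{1,\dots,\nu\}$, decreasing along the edges between
components. Annotate each $\beta(X)$ with the hub and level of its component.
This turns the images of covered items into items of $H^D(W,\mathcal P)$, and so
transfers the derivation.
\end{proof}

\subsection{The characteristic sample}

For each item of $G$, choose a shortest sentence with a derivation that uses it.
Let $\Wit$ be the set of these sentences, and let $m_0$ be their maximum length.
A shortest path from an initial symbol to the item, completed by shortest
yields, shows that $m_0\le(|V|+1)\tau_G$. Put
\[
 N:=\Lambda(m_0,2|V|),\qquad L_N:=\{w\in L^\circ:|w|\le N\}.
\]

The \emph{ideal run} is Phase~1 with two changes: the words $w_i$ are drawn from
$L_N$ in place of $K^\circ$, and the queries are answered by $L$ in place of
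$K$. It ends at the first $r$ with $L_N\subseteq M_r$.

\begin{lemma}[length of the ideal run]\label{lem:ideal}
The ideal run has $r\le|P|+|V|$ rounds.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:split}(iii), each call ends with a faithful partition. Let
$i\ge2$. Since $w_i\notin L(H_{i-1})$, Lemma~\ref{lem:simulate} shows that a
derivation of $w_i$ uses an item not covered by $W_{i-1}$. This is also true for
$i=1$. That item is covered by $W_i$, so each round covers a new item.
\end{proof}

Let $\mathcal F$ consist of $\Wit$, the words $w_1,\dots,w_r$ of the ideal run,
the queries of that run that belong to $L$, and $\lambda$ if $\lambda\in L$.

\begin{theorem}[exact reconstruction]\label{thm:exact}
If $K$ is finite and $\mathcal F\subseteq K\subseteq L$, then $L(\Rec(K))=L$.
Moreover, $\|\mathcal F\|\le(2kn\tau)^{O(k^2)}$.
\end{theorem}
\begin{proof}
We show by induction that the first $r$ rounds of Phase~1 on $K$ are those of
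the ideal run. The ideal $w_i$ is the least word of $L_N\setminus M_{i-1}$. As
the order is shortlex, it is also the least word of
$L^\circ\setminus M_{i-1}$. It belongs to $K$, so the actual run selects it. A
query of the ideal round that lies in $L$ lies in $\mathcal F\subseteq K$, and a
query outside $L$ lies outside $K$. Since $\Split$ is deterministic, the two
rounds coincide.

Whatever happens in later rounds, we therefore have
\[
 L_N\subseteq M_r\subseteq M\subseteq L.
\]
Consider the call of Phase~2 with $m=m_0$ and $D=2\min\{|V|,|F(K_{m_0})|\}$. Its
queries are nonempty and have length at most $\Lambda(m_0,D)\le N$. Hence $M$
and $L$ agree on them, and the final partition is faithful. The set $K_{m_0}$
contains $\Wit$ and so covers all items. Lemma~\ref{lem:simulate} gives
$L^\circ\subseteq L(H_{m_0,D})$. The word $\lambda$ is generated if it is in $L$,
and the inclusion $L(\Rec(K))\subseteq L$ is Theorem~\ref{thm:main}(i).

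By Lemmas~\ref{lem:refine} and~\ref{lem:ideal}, the numbers $\|\Wit\|$, $N$ and
$r$ are bounded by a fixed polynomial in $k,n,\tau$. So are
$\|W_i\|\le r(N+1)$ and $2|F(W_i)|$. Lemma~\ref{lem:split}(i) now bounds the
total length of the queries by $(2kn\tau)^{O(d)}$.
\end{proof}

This proves Theorem~\ref{thm:main}(ii). Item~(iv) follows from~(ii) and
Lemma~\ref{lem:normal}. The running time does not depend on the alphabet, since
the operator uses $s$ only to compare the types of observed factors.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)}]
On a text for $L$, each hypothesis generates all examples received so far and
generates only words of $L$. Once $\mathcal F$ has appeared, any change of
hypothesis produces a grammar for $L$, which is then kept. If no such change
occurs, the current hypothesis generates the entire text and is already
correct. An update consists of one parse and at most one call of $\Rec$.
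\end{proof}

\section{Lower Bounds}\label{sec:lower}

A factor of the language $Q_n$ of~\eqref{eq:cube} determines the interval of
positions that it occupies. Factors sharing a context occupy the same interval
and are interchangeable. So $Q_n$ is substitutable under every typing.

For $w\in Q_n$ put $Q_n^w:=Q_n\setminus\{w\}$. In this language, a factor that
differs somewhere from $w$ admits every way of filling the remaining positions.
Consequently:
\begin{itemize}[leftmargin=2.2em]
\item[$(\ast)$] If two factors share a context in $Q_n^w$ and have different
distributions, then exactly one of them is a factor of $w$.
\end{itemize}

\begin{lemma}[deletion]\label{lem:delete}
Suppose that $Q_n$ and all the languages $Q_n^w$ have characteristic samples for
$\mathsf{Op}$. Then the only characteristic sample of $Q_n$ is $Q_n$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be characteristic for $Q_n$ and omit $w$. Let $\mathcal F'$ be
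characteristic for $Q_n^w$. Then $\mathsf{Op}(\mathcal F\cup\mathcal F')$ must
generate both $Q_n$ and $Q_n^w$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}\textup{(ii)}]
Choose an idempotent $e$ for which the monoid $e\mathsf Te$ is not a group. A
finite monoid whose only idempotent is its identity is a group. So there is an
idempotent $f\ne e$ with $ef=fe=f$. Given $w\in Q_n$, let $t$ send the letters of
$w$ to $e$ and the other letters to $f$. A nonempty factor of a word of $Q_n$ has
type $e$ exactly when it is a factor of $w$. By~$(\ast)$, $Q_n^w$ is
$\sim_t$-substitutable. Thus all $Q_n^w$ lie in $\mathcal U_{\mathsf T}$, and
Lemma~\ref{lem:delete} applies.
\end{proof}

\begin{proposition}[dependence on $k$]\label{prop:k-lower}
If all members of $\Ccf{s_0,k}$, over all alphabets, have characteristic samples
for $\mathsf{Op}$, then every characteristic sample of $Q_k$ has $2^k$ words.
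\end{proposition}
\begin{proof}
By~$(\ast)$, clashing sentences of $Q_k^w$ have different Hamming distances from
$w$. These distances lie in $\{1,\dots,k\}$, so $\kappa_{s_0}(Q_k^w)\le k$. Apply
Lemma~\ref{lem:delete}.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:dichotomy}(i) cannot be obtained
by first recovering a suitable typing.

\begin{proposition}[finding a typing is hard]\label{prop:np}
Given a finite language as a list of words, it is NP-hard to decide whether it
is $\sim_t$-substitutable for some morphism $t$ into $\mathbb Z/3\mathbb Z$.
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds such a $t$
whenever one exists.
\end{proposition}
\begin{proof}
Given a graph, take the word $b_ea_vb_e'$ for each edge $e$ and each endpoint $v$
of $e$, and the word $c_va_vc_v'$ for each vertex $v$. All these words have
length three, and every factor of length at least two has only one context. The
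only distinct letters sharing a context are $a_u$ and $a_v$ for adjacent $u,v$,
and their distributions differ. So the language is $\sim_t$-substitutable
exactly when $v\mapsto t(a_v)$ is a proper $3$-colouring.
\end{proof}

\section{Expressiveness and Boundaries}\label{sec:scope}

\subsection{A target outside every fixed-typing class}

Let $\mathsf{RS}$ be the class of languages that are substitutable under some
finite typing, as in~\cite{kuriyama}. We show that a bounded clash number need
not come from any such typing. The example is modelled on Malcev's cancellative
semigroups that embed in no group~\cite{malcev}. Kopczy\'nski~\cite{kop} also uses
nested subtrees to hide information from finite automata.

Let $\theta$ be the permutation $(1\,2)(3\,4\,5)$. The \emph{separators} are the
letters $a_0,a_1$ and $b_j,c_j$ for $1\le j\le5$. The \emph{triples} are the words
\[
 a_i\,b_j\,c_{\theta^i(j)}\qquad(i\in\{0,1\},\ 1\le j\le5).
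\]
Since $\theta$ has no fixed point, any two letters of a triple determine the
third. Let $E$ be the language generated by
\[
 S\to o,\qquad S\to[\,S\,a\,S\,b\,S\,c\,S\,]\quad(abc\text{ a triple}),
\]
where $o$ and the two brackets are letters. Put $L_\star:=Ea_0E\cup Ea_1E$.

\begin{theorem}[beyond finite typing]\label{thm:outside}
The language $L_\star$ belongs to $\Ccf{s_0,2}$ and not to $\mathsf{RS}$.
\end{theorem}
\begin{proof}
\emph{The clash number.} It suffices to show that two sentences in the same set
$Ea_iE$ do not clash. Let them be $uxv$ and $uyv$, with $x,y$ nonempty.

Regard a sentence as a tree. Its root has three \emph{parts}, namely two subtrees
and a separator. Each pair of matching brackets is a vertex with seven parts,
namely four subtrees and three separators. Every occurrence of a word of $E$ in a
sentence is a subtree, and exchanging it for another word of $E$ preserves
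membership in each $Ea_iE$. We may therefore replace subtrees inside $x$ and $y$
by $o$, and assume that neither contains a matching pair of brackets.

The \emph{address} of a gap between letters, or at an end of the sentence, has
one entry for each vertex enclosing the gap, starting with the root. The entry is
the number of parts of that vertex lying wholly to the left of the gap. The
address can be read from the text to the left of the gap. Since the numbers of
parts are fixed, it can also be read from the text to the right. Thus $x$ and $y$
run between the same two addresses. These determine which vertices the factor
leaves, which it enters, and which parts of each it covers. Every subtree covered
entirely is $o$. Hence $x$ and $y$ differ only in the subscripts of their
separators.

Group the separators of $x$ according to the maximal bracket-free segment in
which they lie. In every sentence containing $x$, each group consists of
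consecutive separators of one vertex, and different groups belong to different
vertices. Compare a group of $x$ with the corresponding group of $y$ in the
context $(u,v)$. Either both are the root separator $a_i$, or both are completed
to triples by the same letters of $u$ and $v$. So groups of size one are equal,
groups of size two have the same unique completion, and groups of size three are
both triples. A group of size at least two never belongs to the root. Replacing
$x$ by $y$ in any sentence therefore gives a sentence, and conversely. Thus
$x\equiv_{L_\star}y$.

\emph{No finite typing.} Let $t$ be a morphism into a finite semigroup
$\mathsf T$. Let words act by right multiplication on $\mathsf T$ with an
identity adjoined, and compose maps from left to right. Nonempty words that act
alike have the same type. The \emph{rank} of a word is the size of the image of
its action.

Choose $z\in E$ of least rank $r$. Any word that contains $z$ and is a factor of
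a word of $E$ has rank $r$. Let $E'$ be the set of words of $E$ that begin with
$[\,z$ and end with $z\,]$. They all have the kernel of $[\,z$ and the image $Y$
of $z\,]$. Fix $z_0\in E'$. Each $w\in E'$ then acts as $z_0$ followed by a unique
permutation $\gamma_w$ of $Y$. Put $\mathsf N:=\{\gamma_w:w\in E'\}$; this set
contains the identity. For a separator $x$, the word $z_0xz_0$ has rank $r$, so
$xz_0$ restricts to a permutation $\rho_x$ of $Y$.

Consider the words $y=w_1aw_2bw_3cw_4$ with $w_1,\dots,w_4\in E'$ and $abc$ a
triple. Each acts as $z_0$ followed by a permutation, and the permutations
obtained form the set
\[
 U:=\bigcup_{abc}\mathsf N\rho_a\mathsf N\rho_b\mathsf N\rho_c\mathsf N.
\]
Put $p:=[\,z\,a_0\,[$ and $q:={]}\,b_1\,o\,c_1\,z\,]$. Then $pyq\in E'$ for every
such $y$. Both $pz_0$ and $z_0q$ have rank $r$, so $pz_0$ maps onto $Y$ and $q$ is
injective on $Y$. Different members of $U$ thus give different permutations
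$\gamma_{pyq}$. Hence $|U|\le|\mathsf N|$.

For each separator $x$, a two-sided translate of $\mathsf N\rho_x\mathsf N$ lies
in $U$. So $\mathsf N\rho_x\mathsf N$ has at most $|\mathsf N|$ elements. It
contains $\mathsf N\rho_x$ and $\rho_x\mathsf N$, and therefore equals both. It
follows that $\mathsf N\mathsf N\rho_x=\mathsf N\rho_x$. Thus $\mathsf N$ is a
group, it is normalized by every $\rho_x$, and $U$ is a single coset of it.

Write $\bar x$ for $\rho_x$ modulo $\mathsf N$. The product $\bar a\bar b\bar c$ is
the same for all triples. Comparing the two triples that end in $c_{\theta(j)}$
gives
\[
 \bar b_{\theta(j)}=h\,\bar b_j\quad(1\le j\le5),
 \qquad\text{where }h:=\bar a_0^{-1}\bar a_1.
\]
The two cycles of $\theta$ give $h^2=h^3=1$, so $h=1$. Hence
$\rho_{a_1}=\rho_{a_0}\gamma_w$ for some $w\in E'$, and
\[
 t(z_0a_1z_0)=t(z_0a_0w).
\]
These two words are sentences, so they share the empty context. Only the second
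gives a sentence when preceded by $[$ and followed by
$b_1\,o\,c_1\,o\,]\,a_0\,o$. So $L_\star$ is not $\sim_t$-substitutable.
\end{proof}

\subsection{The Dyck language}

The Dyck obstruction of~\cite[Section~9]{kuriyama} persists. For the Dyck language
with opening bracket $a$ and closing bracket $b$, the factors $b^ia^i$ with
$i\ge1$ have pairwise different distributions. Under a finite typing, infinitely
many of them have the same type, and any finite number of these share a context
$(a^n,b^n)$. So the clash number is infinite for every finite typing.

\section{Conclusion}

A learner does not need to know which substitutions are safe. A bound on the
number of pairwise clashing sentences suffices. This bound can stand in for an
unknown typing when the semigroup is locally a group, and for every other finite
semigroup no operator has polynomial thick data.

Our data bounds are set-based, as are those of~\cite{kuriyama}. We do not prove
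the incremental criterion of~\cite{ehy}, which asks for a correct and stable
hypothesis as soon as the characteristic sample has appeared. The degree of our
polynomials is $O(k^2)$ for window typings of width $O(k)$.
Proposition~\ref{prop:k-lower} leaves open whether the degree can be made
independent of $k$, at the price of a factor depending only on $k$.

\appendix
\section{Proof of the homogeneous normalization}\label{app:normal}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Isolate the terminals of $G_*$ and binarize its productions. The resulting
grammar $G_0$ has $\nu=O(|G_*|)$ nonterminals and productions of the forms
$A\to BC$, $A\to B$, $A\to a$ and $A\to\lambda$. Each new nonterminal stands for a
segment of an old right-hand side, so $\tau_{G_0}\le|G_*|(\tau_{G_*}+1)$.

Eliminate empty and unit productions in the usual way. This has polynomial cost
and preserves each $L_{G_0}(A)\setminus\{\lambda\}$. Then annotate nonterminals by
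types, using the productions $A_{s(a)}\to a$ and $A_{\mu\mu'}\to B_\mu C_{\mu'}$.
Make the copies of the start symbol initial, and delete useless symbols. The
result is a reduced $s$-homogeneous normal grammar for $L^\circ$, of size
polynomial in $|G_*|$ and $r$. Its nonterminal $A_\mu$ generates
$L_{G_0}(A)\cap s^{-1}(\mu)$.

Let $s=s_\ell$. The bound on $r$ counts pairs of words of length at most $\ell$.
For the thickness, put $\ell':=\max\{\ell,1\}$ and take a $G_0$-derivation tree,
rooted at $A$, of a nonempty word of type $\mu$. Mark the first $\ell'$ and the
last $\ell'$ letters, or all letters if the word is shorter. Call a nonterminal
vertex \emph{marked} if some marked letter lies below it.

Two marked vertices with the same label and the same set of marked letters below
them lie on one branch. Grafting the lower subtree in place of the upper one
deletes only unmarked letters. Repeat this until no such pair remains. Then
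replace each maximal unmarked subtree by one with the same root label and a
shortest yield. Empty yields remain empty, and unmarked letters lie between the
two marked windows. So the word remains nonempty and keeps its type.

The sets of marked letters below marked vertices form a laminar family on at most
$2\ell'$ points, which has at most $4\ell'$ members. Hence there are at most
$4\ell'\nu$ marked vertices, each with at most one unmarked nonterminal child. The
final word has length at most $2\ell'+4\ell'\nu\,\tau_{G_0}$, as required.
\end{proof}

\end{document}
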